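# A convex test for stagewise hidden convexity in nonlinear MPC problems

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **We ask which NMPC problems become convex, stage by stage, after a change of state coordinates and a feedback. For smooth problems with non-redundant inputs and compact, connected, regular constraint sets, we derive pointwise linear equations and linear matrix inequalities that do not depend on the horizon. For single-input systems with a controllable interior equilibrium, their analytic solutions on a simply connected domain correspond one-to-one to the analytic convexifying coordinates, up to affine maps. The search for a convex reformulation is thus itself an (infinite-dimensional) convex problem. For any number of inputs, the conditions characterize stagewise local geodesic convexity, and they certify that every KKT point is optimal within its connected component of the feasible set. With two inputs, they can be solvable although no convexifying coordinates exist.**

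## I. Introduction

Model predictive control (MPC) computes each control action from an optimal control problem (OCP). If this problem is convex, a local solver returns the global optimum. Nonlinear MPC (NMPC) offers no such guarantee in general, and exact linearization does not restore it, because the transformed constraints and costs need not be convex [1]. Convex formulations are known for particular model structures [2], [3], [4]. Klädtke and Schulze Darup [5] treat systems $x^+=Ax+g(x)bu$ for which $|g|$ is piecewise concave, and they obtain finitely many convex subproblems. A multi-input version is given in [6]. Their conditions are sufficient ones. They rest on a linear choice of the linearizing output and on a stage cost designed for the artificial input rather than for $u$.

In this paper, we let the coordinates vary and seek a condition that is also necessary. Convexity of the transformed problem is a nonlinear condition on the coordinate change $\tau$, but it is linear in $\Gamma=(D\tau)^{-1}D^2\tau$. The obstacle is that a given $\Gamma$ stems from some $\tau$ only if it solves a nonlinear partial differential equation. Our main result shows that, for analytic $\Gamma$ and a single-input system with a controllable interior equilibrium, the dynamics make this equation redundant. Under the regularity assumptions of Section III, the analytic convexifying coordinates are therefore parametrized by an explicit convex set. If a linearizing output is known, the only unknown is one scalar function of one variable, whatever the state dimension. For several inputs, the same test succeeds whenever convexifying coordinates exist, and it still excludes spurious KKT points on each component of the feasible set.

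Convexification by a change of variables is classical in optimization [7], [8], [9], and so is its extension to geodesic convexity [10]. Wang and Ye [11] study when a single function is convex for some connection. Trading an integrability requirement for a convex differential condition is also the idea behind control contraction metrics [12], which address stabilization. Discrete-time linearizability without constraints and costs is characterized in [13], [14]. Sufficient conditions for global optimality in MPC based on invexity appear in [15], and obstructions to convexifying controller synthesis in [16]. We are not aware of an earlier necessary and sufficient convex condition for the existence of convexifying coordinates in NMPC.

Section II collects the required background. Section III specifies the problem class and derives the linear conditions. Section IV contains their consequences, including the main result, Theorem 5. Three examples follow in Section V, and Section VI states what remains open.

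## II. Basics on NMPC and affine connections

Throughout, smooth means $C^\infty$. We write $Dh$ and $D^2h$ for derivatives and $Q[\delta]$ for the value $Q[\delta,\delta]$ of a symmetric bilinear map.

### A. Nonlinear model predictive control

We consider systems $x^+=f(x,u)$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and we abbreviate $z=(x,u)$. The state part of a vector $\delta\in\mathbb R^{n+m}$ is $\delta_x$. For the horizon $N$ and the current state $x$, the OCP reads

$$
\begin{aligned}
V(x):=\min\ \ & J:=\varphi(x_N)+\sum_{k=0}^{N-1}\ell(z_k)\\
\text{s.t.}\ \ & x_0=x,\quad x_N\in\mathcal T,\\
& x_{k+1}=f(z_k),\quad z_k\in\mathcal Z\quad\text{for } k=0,\dots,N-1.
\end{aligned}\tag{1}
$$

The set $\mathcal Z$ collects state, input, and mixed constraints. We denote the set of feasible sequences $(z_0,\dots,z_{N-1})$ by $\mathcal F$.

### B. Connections and geodesics

A (torsion-free) *connection* on an open set $\mathcal D\subseteq\mathbb R^n$ is a smooth field $\Gamma(x)$ of symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. Its *geodesics* are the solutions of $\ddot x=-\Gamma(x)[\dot x]$, and $\exp_x\delta$ is the point reached at $s=1$ from $x$ with initial velocity $\delta$. The second derivative of a function $h$ along a geodesic with velocity $\delta$ is

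$$
\nabla^2h(x)[\delta]:=D^2h(x)[\delta]-Dh(x)\,\Gamma(x)[\delta].\tag{2}
$$

A local diffeomorphism $\tau$ defines the connection

$$
\Gamma_\tau:=(D\tau)^{-1}D^2\tau,\tag{3}
$$

whose geodesics are the curves along which $\tau$ is affine in $s$. We use four known facts.

**(F1)** Sufficiently close points of a compact set are joined by a unique geodesic on $[0,1]$ of small speed, which we call *short*. It depends smoothly on its endpoints, and its speed tends to zero with their distance [17].

**(F2)** Every point has arbitrarily small open neighborhoods that contain the short geodesic between any two of their points [18].

**(F3)** The curvature tensor, which is polynomial in $\Gamma$ and $D\Gamma$, vanishes wherever $\Gamma$ locally has the form (3). If it vanishes on a simply connected domain $\mathcal D\ni0$, then $\Gamma=\Gamma_\tau$ for a unique local diffeomorphism $\tau:\mathcal D\to\mathbb R^n$ with $\tau(0)=0$ and $D\tau(0)=I$. This $\tau$ is analytic if $\Gamma$ is [17].

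**(F4)** Let $\Theta$ be a continuous map from a compact connected metric space to a Euclidean space. If every point has an open neighborhood that $\Theta$ maps homeomorphically onto a convex set, then $\Theta$ is injective and its image is convex. This is a special case of the Tietze–Nakajima theorem for maps [19], which yields a convex image and connected fibers.

## III. Problem specification and linear conditions

We call a nonempty set *regular* if it is compact, connected, and described by finitely many smooth inequalities whose active gradients are linearly independent at each of its points.

**Assumption 1.** *The set $\mathcal D\subseteq\mathbb R^n$ is a simply connected domain, and $\Omega\subseteq\mathcal D\times\mathbb R^m$ is open. The functions $f:\Omega\to\mathcal D$, $\ell:\Omega\to\mathbb R$, and $\varphi:\mathcal D\to\mathbb R$ are smooth, and $z\mapsto(x,f(z))$ is an injective immersion. The sets*

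$$
\mathcal Z=\{z\in\Omega\mid c_j(z)\le0\ \forall j\},\qquad \mathcal T=\{x\in\mathcal D\mid d_j(x)\le0\ \forall j\}
$$

*are regular. Finally, $\mathcal T\subseteq\mathcal X:=\mathcal X^-\cup\mathcal X^+$, where $\mathcal X^-$ is the projection of $\mathcal Z$ onto the state space and $\mathcal X^+:=f(\mathcal Z)$.*

The immersion condition says that the input can be recovered from a transition. Regularity concerns one stage only, so no constraint qualification is imposed on (1). We assume neither input-affine nor linearizable dynamics.

A *chart* is a smooth local diffeomorphism $\tau:\mathcal D\to\mathbb R^n$ that is injective on $\mathcal X$. It represents the transition $z\in\mathcal Z$ by

$$
\Theta(z):=\big(\tau(x),\tau(f(z))\big).
$$

The chart is *convexifying* if $\Theta(\mathcal Z)$ and $\tau(\mathcal T)$ are convex sets on which $\ell\circ\Theta^{-1}$ and $\varphi\circ\tau^{-1}$ are convex. This is the usual meaning of a convex reformulation. Indeed, the affine hull of $\Theta(\mathcal Z)$ then defines affine dynamics for $\xi=\tau(x)$ with $m$ artificial inputs, and (1) becomes a convex program for every $N$. The chart is *piecewise convexifying* if both sets are finite unions of convex sets on which the respective costs are convex. This is the kind of reformulation obtained in [5].

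A weaker notion requires no coordinates. Let $\mu$ be a smooth map from a neighborhood of the diagonal of $\mathcal D\times\mathcal D$ to $\mathcal D$ with $\mu(x,x')=\mu(x',x)$ and $\mu(x,x)=x$. We call $\mu$ an *averaging rule* if, for all sufficiently close $z,z'\in\mathcal Z$, some $z''\in\mathcal Z$ satisfies

$$
x''=\mu(x,x'),\qquad f(z'')=\mu\big(f(z),f(z')\big),\qquad \ell(z'')\le\tfrac12\big(\ell(z)+\ell(z')\big),\tag{4}
$$

and if $\mu(x,x')\in\mathcal T$ and $\varphi(\mu(x,x'))\le\frac12(\varphi(x)+\varphi(x'))$ for all sufficiently close $x,x'\in\mathcal T$. For a *piecewise* averaging rule, we fix finite closed covers of $\mathcal Z$ and $\mathcal T$ and require this only for pairs from the same member. Midpoints in a (piecewise) convexifying chart form a (piecewise) averaging rule, since the convex pieces can be replaced by their closures.

Now let $\Gamma$ be an unknown connection on $\mathcal D$. We extend it to a connection on $\Omega$ by

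$$
\widehat\Gamma(z)[\delta]:=\begin{pmatrix}\Gamma(x)[\delta_x]\\[1mm] (D_uf)^\dagger\Big(D^2f[\delta]-D_xf\,\Gamma(x)[\delta_x]+\Gamma(f(z))[Df\,\delta]\Big)\end{pmatrix},\tag{5}
$$

where the derivatives are taken at $z$ and $\dagger$ denotes the pseudoinverse. For functions of $z$, we form (2) with $\widehat\Gamma$. Our test consists of the following conditions, imposed at all points of $\mathcal Z$ or $\mathcal T$, respectively, and for all directions $\delta$:

$$
\nabla^2f[\delta]+\Gamma(f)[Df\,\delta]=0,\tag{6a}
$$

$$
\nabla^2h[\delta]\ge0\quad\text{for }h\in\{\ell,\varphi\},\tag{6b}
$$

$$
\nabla^2h[\delta]\ge0\quad\text{for }h\in\{c_j,d_j\}\text{ whenever }h=0\text{ and }Dh\,\delta=0.\tag{6c}
$$

All left-hand sides are affine in $\Gamma$, so the solutions form a convex set. Neither $N$ nor any derivative of $\Gamma$ occurs. By (5), the state part of a $\widehat\Gamma$-geodesic is a $\Gamma$-geodesic. By (6a), the same holds for its image under $f$, as long as it stays in $\mathcal Z$.

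The next lemma adapts a theorem of Bishop [20] to sets with corners. As in [21], the proof uses a differential inequality.

**Lemma 1.** *Let Assumption 1 and (6c) hold. There is an $\varepsilon>0$ such that every geodesic on $[0,1]$ with speed at most $\varepsilon$ and endpoints in $\mathcal Z$ stays in $\mathcal Z$. The same holds for $\mathcal T$.*

*Proof.* By compactness, it suffices to work near a boundary point $\bar z$ and with the constraints active there. Choose $e$ with $Dc_j(\bar z)e<0$ for all of them. The implicit function theorem gives smooth functions $\chi_j$ near $\bar z$ with $c_j(z+\chi_j(z)e)=0$ and $\chi_j(z+te)=\chi_j(z)-t$. Each $\chi_j$ is a smooth positive multiple of $c_j$ and therefore also satisfies (6c). Locally, $\mathcal Z=\{\chi\le0\}$ with $\chi:=\max_j\chi_j$.

If $\chi_j(z)=\chi(z)$, the point $z+\chi(z)e$ lies in $\mathcal Z$, and $c_j$ is active there. We apply (6c) at this point to the tangent vector $\delta+(D\chi_j(z)\delta)e$. Since $\nabla^2\chi_j$ is locally Lipschitz, we obtain

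$$
\nabla^2\chi_j(z)[\delta]\ge-C\big(|\chi(z)|\,|\delta|^2+|D\chi_j(z)\delta|\,|\delta|\big)\tag{7}
$$

with a constant $C$. Take $\varepsilon$ so small that $C(\varepsilon^2+\varepsilon)<1$.

Suppose that the geodesic $z(s)$ leaves $\mathcal Z$. The function $\omega(s):=\cos(s-\frac12)$ is positive and satisfies $|\dot\omega|\le\omega$ on $[0,1]$. The ratio $\chi(z(s))/\omega(s)$ attains its maximum $\kappa>0$ at an interior point $s_0$. Choose $j$ with $\chi_j=\chi$ at $z(s_0)$. Then $\chi_j(z(s))-\kappa\omega(s)$ has the maximum zero at $s_0$, so $\dot\chi_j=\kappa\dot\omega$ and $\ddot\chi_j\le-\kappa\omega$ there. However, (7) gives $\ddot\chi_j\ge-C(\varepsilon^2+\varepsilon)\kappa\omega>-\kappa\omega$, a contradiction. The proof for $\mathcal T$ is identical. ∎

**Theorem 2.** *Under Assumption 1, the following statements are equivalent.*

1. *There is a piecewise averaging rule.*
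2. *The conditions (6) have a solution $\Gamma$.*
3. *The geodesic midpoints of some connection form an averaging rule.*

*Moreover, $\Gamma_\tau$ solves (6) for every piecewise convexifying chart $\tau$.*

*Proof.* Statement 3 trivially implies 1. Assume 1 and define

$$
\Gamma(x)[\delta]:=\frac{d^2}{ds^2}\,\mu(x+s\delta,x-s\delta)\Big|_{s=0}.\tag{8}
$$

This link between midpoints and connections is known, see [22]. For the midpoints of a chart $\tau$, it gives $\Gamma_\tau$. Both partial derivatives of $\mu$ equal $I/2$ on the diagonal. Hence, every smooth curve satisfies

$$
\mu\big(x(s),x(-s)\big)=x+\tfrac{s^2}{2}\big(\ddot x+\Gamma(x)[\dot x]\big)+O(s^3),\tag{9}
$$

with $x$, $\dot x$, and $\ddot x$ evaluated at $s=0$.

Let $z(s)$ be a smooth curve in one member of the cover with $z(0)=z$, $\dot z(0)=\delta$, and $\ddot z(0)=a$. Let $z''(s)$ be the point that (4) assigns to $z(s)$ and $z(-s)$. Since $z\mapsto(x,f(z))$ is injective on the compact set $\mathcal Z$ and has smooth local left inverses, $z''(s)$ is smooth and even near $s=0$. Thus, $z''(s)=z+\frac{s^2}2w+O(s^3)$ for some $w$. Applying (9) to $x(s)$ and $f(z(s))$ yields

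$$
(w-a)_x=\Gamma(x)[\delta_x],\qquad Df\,(w-a)=D^2f[\delta]+\Gamma(f)[Df\,\delta].
$$

As $D_uf$ has full column rank, we find $w-a=\widehat\Gamma(z)[\delta]$, and (6a) follows. The cost inequality in (4) gives $D\ell\,w\le D\ell\,a+D^2\ell[\delta]$, which is (6b). If $c_j$ vanishes along the curve, then $c_j(z''(s))\le0$ gives $Dc_j\,w\le0=Dc_j\,a+D^2c_j[\delta]$, which is (6c).

For a finite closed cover of a manifold, the union of the interiors of the members is dense. We apply this to the interior of $\mathcal Z$ and to each hypersurface on which exactly one $c_j$ is active. The required curves thus exist, in all admissible directions, at a dense set of points. Regularity and continuity extend (6) to all of $\mathcal Z$. The same argument applies to $\mathcal T$, which proves 2.

Finally, assume 2. For close $z,z'\in\mathcal Z$, the short $\widehat\Gamma$-geodesic between them stays in $\mathcal Z$ by Lemma 1, and $\ell$ is convex along it by (6b). Its state part and its image under $f$ are short $\Gamma$-geodesics. By the uniqueness in (F1), its midpoint satisfies (4). The terminal conditions follow likewise. ∎

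## IV. Convex reformulations via connections

### A. Exact linearization and global optimality

Let $\Gamma$ solve (6), let $z\in\mathcal Z$, and let $\zeta$ be small with $\exp_z\zeta\in\mathcal Z$. The geodesic $\exp_z(s\zeta)$ then stays in $\mathcal Z$ by Lemma 1. Consequently,

$$
(\exp_z\zeta)_x=\exp_x\zeta_x,\qquad f(\exp_z\zeta)=\exp_{f(z)}\big(Df(z)\zeta\big).\tag{10}
$$

In the coordinates $\zeta$, the dynamics thus coincide exactly with their Jacobian linearization.

**Theorem 3.** *Let Assumption 1 hold and let (6) be solvable.*

1. *The system is locally exactly linearizable at every equilibrium in the interior of $\mathcal Z$.*
2. *For all $N$ and $x$, every KKT point and every local minimizer of (1) minimizes $J$ on its connected component of $\mathcal F$.*

Together with Theorem 2, the first statement shows that even the existence of an averaging rule forces exact linearizability. The second gives global optimality whenever $\mathcal F$ is connected, for instance if all input sequences with values in a connected input set are feasible.

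*Proof.* Statement 1 is (10) at the equilibrium.

For statement 2, let $p\in\mathcal F$, and let $\mathcal O_p$ be the intersection of $\mathcal F$ with a product of small neighborhoods from (F2) around the stages of $p$. Join two points of $\mathcal O_p$ stagewise by short geodesics $z_k(s)$. These stay in $\mathcal Z$ by Lemma 1. The curves $f(z_k(s))$ and $x_{k+1}(s)$ are short geodesics with equal endpoints, so they coincide. Likewise, $x_0(s)$ is constant, and $f(z_{N-1}(s))$ stays in $\mathcal T$. Hence, the path lies in $\mathcal O_p$, and $J$ is convex along it by (6b).

It follows that every local minimizer in $\mathcal O_p$ minimizes $J$ on $\mathcal O_p$. If $p$ is a KKT point, the initial velocity of any such path from $p$ satisfies the linearized constraints, so the initial slope of $J$ is nonnegative. Thus, KKT points are local minimizers.

Now suppose that a local minimizer $a$ and a point $b$ with $J(b)<J(a)$ lie in the same component of $\mathcal F$. Let $\alpha$ be the least level at which they lie in one component $\mathcal K$ of $\{p\in\mathcal F\mid J(p)\le\alpha\}$. This level exists because nested intersections of compact connected sets are connected.

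Consider the local minimizers in $\mathcal K$ with value $\alpha$. If $\mathcal O_p$ contains one, then all points of $\mathcal O_p\cap\mathcal K$ are of this kind. They therefore form an open and closed subset of $\mathcal K$. This subset does not contain $b$, so it is empty. Hence, $J(a)<\alpha$, and every point of $\mathcal K$ lies in the closure of $\mathcal G:=\{p\in\mathcal F\mid J(p)<\alpha\}$.

For $p\in\mathcal K$, the set $\mathcal O_p\cap\mathcal G$ is thus nonempty and path-connected, and it meets $\mathcal O_q\cap\mathcal G$ for every $q\in\mathcal O_p\cap\mathcal K$. The path component of $\mathcal G$ containing it is locally constant in $p$, and hence constant on $\mathcal K$. So a path in $\mathcal G$ joins $a$ and $b$. The maximum of $J$ on this path is less than $\alpha$, which contradicts the choice of $\alpha$. ∎

Under strict inequalities, (10) also yields a finite method based on ordinary convex programs. We call a solution of (6) *strict* if (6b) and (6c) hold strictly for $\delta\ne0$. For a constraint $c_j$ that depends on $x$ only, we require this only for $\delta_x\neq0$.

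**Proposition 4.** *Let Assumption 1 hold and let (6) have a strict solution. Then there is a constant $C$, independent of $N$ and $x$, with the following property. From any feasible sequence with cost $J_0$, an exact minimizer on its component of $\mathcal F$ is reached by solving at most $1+C(J_0-V(x))=O(N)$ convex subproblems.*

*Proof.* Replace each constraint function $h$ by $e^{\rho h}-1$. For large $\rho$, the form (2) of the new function is positive definite wherever the constraint is active (in $\delta_x$ for state constraints).

For any $h$, the Hessian of $h\circ\exp_z$ at zero is $\nabla^2h(z)$. By compactness, there are $r,\kappa>0$ such that, for all $z\in\mathcal Z$ and on the ball $|\zeta|\le r$, the function $\ell\circ\exp_z$ is $\kappa$-strongly convex and each $c_j\circ\exp_z$ is either convex or negative throughout. The terminal data have the analogous properties.

Given a feasible sequence $(\bar z_k)$, substitute $z_k=\exp_{\bar z_k}\zeta_k$ in (1) and add the constraints $|\zeta_k|\le r$. After decreasing $r$ independently of $N$, identity (10) shows that this restricted OCP is a convex program with linear dynamics. If none of the added constraints is active at its solution, we have found a local minimizer of (1), and Theorem 3 applies. Otherwise, strong convexity shows that the cost has dropped by at least $\kappa r^2/2$, and we repeat the step from the new sequence. The claim follows with $C=2/(\kappa r^2)$, since $\ell$ and $\varphi$ are bounded on $\mathcal Z$ and $\mathcal T$. ∎

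**Remark 1.** Cost rotations can be included without losing linearity. Introduce a field $P(x)$ of quadratic forms as a second unknown, and replace (6b) by $\nabla^2\ell[\delta]\ge P(x)[\delta_x]-P(f)[Df\,\delta]$ and $\nabla^2\varphi\succeq P$. The new terms telescope along the paths in the proof of Theorem 3, which therefore remains valid. The choice $P=\nabla^2\lambda$ covers the rotated costs $\ell+\lambda\circ f-\lambda$ and $\varphi-\lambda$.

### B. A complete characterization for single-input systems

In general, a solution of (6) has curvature and does not stem from a chart. We now show that this cannot happen for analytic solutions in the following setting.

**Assumption 2.** *We have $m=1$, the origin lies in the interior of $\mathcal Z$, $f(0,0)=0$, and the pair $(A,b):=(D_xf,D_uf)(0,0)$ is controllable.*

**Theorem 5.** *Under Assumptions 1 and 2, the following statements are equivalent.*

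1. *There is an analytic convexifying chart.*
2. *There is an analytic piecewise convexifying chart.*
3. *There is an analytic piecewise averaging rule.*
4. *The conditions (6) have an analytic solution.*

*Moreover, $\tau\mapsto\Gamma_\tau$ is a bijection from the analytic convexifying charts with $\tau(0)=0$ and $D\tau(0)=I$ onto the convex set of analytic solutions of (6). In each such chart, (1) is a single convex program with dynamics $\xi^+=A\xi+bv$, for every $N$ and $x$.*

*Proof.* Clearly, 1 implies 2 and 2 implies 3. Statement 4 follows from 3 by the proof of Theorem 2, since (8) is analytic if $\mu$ is. The map $\tau\mapsto\Gamma_\tau$ takes values in the solution set by Theorem 2, and it is injective by (F3). It remains to construct a convexifying chart from an analytic solution $\Gamma$.

*Step 1: The curvature vanishes.* By Theorem 3 and controllability, a smooth change of coordinates and a feedback bring the system near the origin into the shift form

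$$
x=(y_0,\dots,y_{n-1}),\qquad u=y_n,\qquad f(x,u)=(y_1,\dots,y_n).\tag{11}
$$

We express $\Gamma$ and $\widehat\Gamma$ in these coordinates and restrict all $y_i$ to a small interval. For a direction with components $\eta_i$, set $p_i:=(y_i,\eta_i)$. Let $G_i(p_0,\dots,p_{n-1})$, for $i=0,\dots,n-1$, be the components of $\Gamma(x)[\eta]$.

Both $z\mapsto x$ and $f$ map geodesics to geodesics. The first $n$ components of $\widehat\Gamma$ are therefore $G_i(p_0,\dots,p_{n-1})$, and its last $n$ components are $G_i(p_1,\dots,p_n)$. Comparing them gives

$$
G_{i+1}(p_0,\dots,p_{n-1})=G_i(p_1,\dots,p_n),\qquad i=0,\dots,n-2.\tag{12}
$$

By iteration, $G_i(p_0,\dots,p_{n-1})=G_0(p_i,\dots,p_{i+n-1})$ for arbitrary $p_n,p_{n+1},\dots$ For $i=n-1$, the two sides share only the argument $p_{n-1}$. Thus, $G_0$ depends only on its first argument. Since it is quadratic in the direction, there is a scalar function $\psi$ with

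$$
G_i=\psi(y_i)\,\eta_i^2\quad\text{for all }i.\tag{13}
$$

This is the connection (3) of the coordinates $\phi(y_0),\dots,\phi(y_{n-1})$, where

$$
\phi(y):=\int_0^y\exp\Big(\int_0^t\psi(s)\,ds\Big)\,dt.\tag{14}
$$

Hence, the curvature vanishes near the origin. In the original coordinates it is analytic, so it vanishes on all of $\mathcal D$. By (F3), $\Gamma=\Gamma_\tau$ for a normalized analytic local diffeomorphism $\tau$.

*Step 2: The transformed data are convex.* The immersion $\Theta$ maps geodesics in $\mathcal Z$ to affinely parametrized segments, by (5) and (6a). By Lemma 1 and (F2), every point of $\mathcal Z$ has a relatively open neighborhood that $\Theta$ maps homeomorphically onto a convex set. So (F4) shows that $\Theta$ is injective on $\mathcal Z$ and that $\Theta(\mathcal Z)$ is convex. By (6b), $\ell\circ\Theta^{-1}$ is locally convex on every segment in this set, and hence convex. The same argument applies to $\tau$, $\mathcal T$, and $\varphi$.

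Near zero, the convex set $\Theta(\mathcal Z)$ is a manifold with tangent space $\{(\xi,A\xi+bv)\mid \xi\in\mathbb R^n,\,v\in\mathbb R\}$. It is therefore contained in this space, which gives the stated dynamics.

*Step 3: The map $\tau$ is injective on $\mathcal X$.* For fixed $\xi$, the set $\{z\in\mathcal Z\mid\tau(x)=\xi\}$ is homeomorphic to a slice of $\Theta(\mathcal Z)$, so it is connected. On it, $x$ takes values in the discrete set $\tau^{-1}(\xi)$ and is thus constant. Hence, $\tau$ is injective on $\mathcal X^-$, and likewise on $\mathcal X^+$.

The two inverses are continuous maps on the compact convex sets $\tau(\mathcal X^-)$ and $\tau(\mathcal X^+)$. Within the convex intersection of these sets, the points where the inverses agree form a closed set containing zero. This set is also relatively open, because $\tau$ is locally injective. The inverses therefore agree on the whole intersection, which completes the proof. ∎

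### C. Considerations for computation

Theorem 5 does not require a linearizing output to be known. If one is available, we can start from the shift form (11) with $\mathcal D=\mathcal I^n$ and $\Omega=\mathcal I^{n+1}$ for an open interval $\mathcal I$. All nonlinearities then appear in the costs and constraints.

A *test* is a triple $\theta=(h,y,\eta)$ of a function, a point, and a direction for which (6b) or (6c) is imposed. Without loss of generality, $\eta$ is a unit vector supported on the variables on which $h$ depends. The tests form a compact set $\mathcal S$. For $\theta\in\mathcal S$, we define

$$
H(\theta):=\eta^\top D^2h(y)\,\eta,\qquad (L\psi)(\theta):=\sum_i\frac{\partial h}{\partial y_i}(y)\,\eta_i^2\,\psi(y_i).
$$

We call a probability measure $\nu$ on $\mathcal S$ *balanced* if $\int L\psi\,d\nu=0$ for all continuous $\psi$. Minima over empty sets are $+\infty$.

**Proposition 6.** *Let Assumptions 1 and 2 hold for a system in the above shift form. Up to affine maps, the analytic convexifying charts are exactly $\tau(x)=(\phi(y_0),\dots,\phi(y_{n-1}))$ with $\phi$ as in (14), where $\psi$ is analytic on $\mathcal I$ and*

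$$
H-L\psi\ge0\quad\text{on }\mathcal S.\tag{15}
$$

*Furthermore,*

$$
\gamma:=\sup_{\psi\ \mathrm{continuous}}\ \min_{\mathcal S}\,(H-L\psi)=\min_{\nu\ \mathrm{balanced}}\int H\,d\nu.\tag{16}
$$

*If $\gamma<0$, no such chart exists. If $\gamma>0$, a polynomial $\psi$ solves (15). If, in addition, the costs and constraint functions are polynomial, such a $\psi$ is found at a finite level of a hierarchy of semidefinite programs.*

*Proof.* Here, (6a) is equivalent to (12) on $\mathcal Z$. For analytic $\Gamma$, this identity extends to $\mathcal I^{n+1}$. By Step 1 above, the analytic solutions of (6a) are exactly the connections (13). For these, (6b) and (6c) become (15), and Theorem 5 gives the first claim.

The minimum over $\mathcal S$ in (16) equals the minimum of $\int(H-L\psi)\,d\nu$ over the weak-∗ compact convex set of probability measures. Sion's minimax theorem [23] allows us to exchange this minimum and the supremum. The inner supremum is then infinite unless $\nu$ is balanced, which proves (16).

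If $\gamma<0$, then (15) has no solution. If $\gamma>0$, the Weierstrass theorem gives a polynomial $\psi$ with $H-L\psi>0$ on $\mathcal S$. For polynomial data, the tests belonging to each $h$ form a compact set described by polynomial equations and inequalities, to which we add a redundant ball constraint. By Putinar's theorem [24], every polynomial that is positive on such a set lies in the quadratic module generated by this description. Since $\psi$ enters linearly, the joint search for $\psi$ and these representations is a semidefinite program for each degree bound. ∎

In the borderline case $\gamma=0$, criterion (15) remains exact, but we do not claim that the hierarchy terminates.

**Remark 2.** The reformulation in [5] corresponds to $\psi\equiv0$. The full constraint set used there is in general not regular where its pieces meet, which is why a decomposition can help. For a finite union of regular pieces in shift form, we may impose (15) on every piece with one common $\psi$. Step 2 above then makes every piece convex, and the scenario-based evaluation of [5] applies in the coordinates (14).

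## V. Examples

We give one problem that is convexified by a nonlinear chart, one for which the test fails, and one that passes the test without having a convexifying chart.

**Example 1.** Consider the system

$$
x_i^+=x_{i+1}\ \ (i<n),\qquad x_n^+=g(x)u,\qquad g(x)=\exp\Big(\frac{x_1+\dots+x_n}{12n}\Big),
$$

where subscripts now denote components. We require $|u|\le\overline u$ and that all components of $x$ and $x^+$ lie in $[-a,1]$, for arbitrary $\overline u,a>0$. The terminal set is a box within these bounds. The costs are $\ell=x^\top Qx+\rho u^2$ and $\varphi=x^\top Q_fx$ with $\rho\ge0$ and diagonal $Q,Q_f\succeq0$.

The dynamics have the form studied in [5], but $g$ is positive and not concave on any open set, so the assumption made there fails. In addition, the cost penalizes the actual input.

With $y_i=x_{i+1}$ for $i<n$ and $y_n=g(x)u$, we obtain the shift form. We try $\psi\equiv\frac12$. For $h=y_i^2$, we find $H-L\psi=(2-y_i)\eta_i^2\ge0$. Let bars denote averages over $i=0,\dots,n-1$. For $h=u^2=y_n^2e^{-\bar y/6}$, we find

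$$
\begin{aligned}
e^{\bar y/6}(H-L\psi)&=(2-y_n)\eta_n^2-\tfrac23y_n\eta_n\bar\eta+\tfrac1{36}y_n^2\bar\eta^2+\tfrac1{12}y_n^2\,\overline{\eta^2}\\
&\ge\big(\eta_n-\tfrac13y_n\bar\eta\big)^2,
\end{aligned}
$$

where we used $y_n\le1$ and $\overline{\eta^2}\ge\bar\eta^2$. These inequalities hold on the entire box $[-a,1]^{n+1}$. Hence, $u^2$ and all $y_i^2$ are convex functions of the variables $e^{y_i/2}$, and so the constraint $u^2\le\overline u^2$ is convex as well. The OCP is a single convex program for all such weights, bounds, and horizons.

**Example 2.** Consider the Euler model of an inverted pendulum with angle $y$ and step size $0<T\le\frac12$,

$$
y_2=2y_1-y_0+T^2(\sin y_0+u),\qquad |y_0|,|y_1|,|u|\le1.
$$

The input constraints are $h_\pm:=\pm(y_2-2y_1+y_0-T^2\sin y_0)-T^2\le0$. For every $|t|\le\frac12$, each of them is active at some point $(y_0,t,t)\in\mathcal Z$. The direction $(0,1,2)$ is tangent there, and (15) yields $\mp\psi(t)\ge0$. Thus, $\psi$ vanishes on $[-\frac12,\frac12]$.

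Now take the point with $y_0=y_1=-\frac14$ and $u=1$, whose coordinates all lie in this interval. A tangent direction for $h_+$ with $\eta_0\neq0$ gives $H-L\psi=T^2\eta_0^2\sin y_0<0$. So (15) has no solution. Although the model is globally linearizable, it admits no analytic piecewise convexifying chart, whatever the costs.

**Example 3.** Let $\mathcal D$ be the Poincaré disc with its hyperbolic metric $\langle\cdot,\cdot\rangle$, and let $\mathcal B$ be the closed hyperbolic ball of radius $1$ around the origin. Let $\sigma$ be the translation by length $3$ along the horizontal diameter. Consider $n=m=2$ and

$$
x^+=u,\qquad \mathcal Z=\mathcal B\times\mathcal B,\qquad \mathcal T=\mathcal B,\qquad \ell(x,u)=\operatorname{dist}(\sigma x,u),\qquad\varphi=0.
$$

The cost is analytic near $\mathcal Z$. Balls and the distance function are geodesically convex in the hyperbolic plane [25], so the Levi-Civita connection $\Gamma_0$ solves (6).

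Let $\Gamma_0+S$ be any solution. Setting $\delta_x=0$ or $\delta_u=0$ in (6b) shows that $\operatorname{dist}(\cdot,q)$ has a positive semidefinite form (2) on $\mathcal B$ for all $q\in\sigma\mathcal B\cup\sigma^{-1}\mathcal B$. Fix a point near the origin and a nearly horizontal unit vector $e$. The hyperbolic geodesic in direction $e$ meets these two balls on opposite sides, so two of the distance functions have the gradients $\pm e$.

Their Riemannian Hessians $H_\pm$ have $e$ in their kernels, and $H_\pm\mp\langle S[\cdot,\cdot],e\rangle\succeq0$. Evaluation at $e$ gives $\langle S[e,e],e\rangle=0$. Semidefiniteness then gives $\langle S[e,w],e\rangle=0$ for all $w$. Both identities are polynomial in $e$ and hold on an open cone, so they hold for all $e$. Differentiating the first and using the second yields $\langle S[e,e],w\rangle=0$, that is, $S=0$.

Every solution of (6) thus has nonzero curvature near the origin. By Theorem 2 and (F3), there is no convexifying chart, not even a piecewise one. The restriction $m=1$ in Theorem 5 therefore cannot be dropped. Since $\mathcal F$ is connected, Theorem 3 still certifies global optimality.

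## VI. Summary and Outlook

For regular NMPC problems, stagewise hidden convexity is described by the horizon-independent linear conditions (6). With one input and a controllable interior equilibrium, their analytic solutions yield all analytic convexifying charts, and each solution turns the OCP into a single convex program. With several inputs, the conditions cover strictly more problems than charts do. They imply optimality of KKT points on each component of the feasible set and, if they hold strictly, an exact solution on that component by $O(N)$ convex subproblems.

Three questions remain open. For several inputs, we do not derive connectedness of the feasible set from (6), and we do not characterize when a solution without curvature exists. For one input, we use analyticity to extend the vanishing of the curvature from the equilibrium to the whole domain, so a smooth version would need a different argument. Finally, Theorem 3 shows that stagewise averaging is confined to exactly linearizable systems. Averaging rules that act on several consecutive states are a candidate for moving beyond that class.
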